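\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sc}{\mathsf{S}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{When Is the Map Needed? A Sharp Geometric Threshold for Inference in the Spatial Proportional Hazards Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In spatial survival data, the hazard may jump across a river, a strait or a narrow inlet. Methods that use a map of the domain were developed to avoid the resulting bias. We determine when the map is necessary for inference on hazard ratios. Let $L_j$ bound the length of the boundary measured at resolution $2^{-j}$. An estimator that does not know the domain can attain the semiparametric efficiency bound, uniformly over all such domains, if and only if $\sum_j L_j^{-2}=\infty$. The condition holds for a bounded number of curves of bounded length, with no smoothness or separation requirement. It fails for every fractal dimension above one. When it fails, root-$n$ estimation without the map remains possible, but no such estimator is uniformly asymptotically normal. Moreover, any such estimator that is efficient on polygonal domains loses root-$n$ consistency on some fixed domain. With the map, uniform efficiency is attainable on both sides of the threshold.
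\end{abstract}

\section{Introduction}\label{sec:introduction}

When subjects are located in a planar region, the proportional hazards (PH) model \citep{cox} is often extended by an unknown function of location. This function adjusts the hazard ratios for unmeasured geographical risk factors. It can be assumed to vary regularly within the region, but not across its boundary: subjects on opposite banks of a narrow channel may differ both in their risk and in their covariates.

This concern motivates finite element splines \citep{ramsay}, soap film smoothing \citep{wood} and spatial regression with differential regularization \citep{sangalli}. Tedesco and Finazzi \citep{tf} bring the approach to the PH model. They argue that methods based only on Euclidean distance can be biased on irregular domains, and they report a persistent bias for thin plate splines on a horseshoe. Their asymptotic theory concerns one known domain with a $C^2$ boundary. A basic question is left open. Is the bias a defect of particular smoothers, or does the map contain information about hazard ratios that no method can recover from the data?

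Existing theory does not answer this question. Efficient estimators for the partly linear PH model \citep{huang,zhong} attain the information bound of \citep{sasieni} when the nonparametric effect is estimated faster than $n^{-1/4}$. A surface with a jump along an unknown Lipschitz curve cannot be estimated that fast \citep{kt}. Higher-order methods \citep{robins08,robins09} need less, but in two dimensions their threshold is half a derivative, which is exactly the $L^2$ regularity of such a jump. The difficulty is visible even in nearest-neighbour comparisons. About $\sqrt n$ neighbouring pairs straddle a curve of fixed length, so their bias is as large as the standard error.

We give a necessary and sufficient condition. Following the classical description of coastlines \citep{mandelbrot}, let $L_j$ bound the length of the boundary measured at resolution $2^{-j}$. Uniformly efficient inference without the map is possible if and only if
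\begin{equation}\label{eq:test}
\sum_{j\ge0}L_j^{-2}=\infty .
\end{equation}
Ordinary curves satisfy \eqref{eq:test}, although only by a logarithmic margin. Fractal coastlines do not, and for them we prove that every method that ignores the geometry fails to be uniformly asymptotically normal. The estimator behind the positive result never locates the boundary. It uses the fact that a bias concentrated on a thin set has a large energy, which can be detected.

Several ingredients come from signal detection. The search for a path in noise was studied in \citep{ac}. Our energy statistic is a hierarchical version of the quadratic statistic of Chatterjee and Zeitouni \citep{cz}, who exploit the same logarithmic gain. A phase transition in dimension for separating a singular measure from white noise appears in \citep{lpp}. Series criteria of the form \eqref{eq:test} occur in random coin tossing \citep{hk} and in percolation on trees \citep{lyons}. None of these works concerns efficient estimation of a parameter. Here the bias has unknown signs and sizes, and it must be removed without losing information or introducing selection bias. We also use pairwise differencing \citep{hp}, sample splitting \citep{schick}, and the device of Ritov and Bickel \citep{rb} of combining perturbations along a sparse sequence of sample sizes.

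Section~\ref{sec:model} defines the model, and Section~\ref{sec:estimation} constructs the estimator. Section~\ref{sec:asymptotic} states the results, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the Appendix.

\section{Model}\label{sec:model}

Let $\Omega\subset(0,1)^2$ be open. It may have holes, slits and several components. We observe $n$ independent copies of $O=(Y,\delta,X,P)$, where $X\in\R^b$ is a covariate vector, $P\in\Omega$ is a location, $Y=\min(T,C)$ and $\delta=\one(T\le C)$. The event time $T$ has conditional hazard
\begin{equation}\label{eq:model}
\lambda(t\mid x,p)=\lambda_0(t)\exp\{x^\top\beta+h(p)\}.
\end{equation}
Write $\Lambda_0(t)=\int_0^t\lambda_0$, and let $F_p$ be the law of $(X,C)$ given $P=p$.

Let $\D_j$ consist of the $4^j$ closed dyadic squares of side $2^{-j}$ in $[0,1]^2$. A square is \emph{cut} if it meets $\partial\Omega$. An uncut square is either contained in $\Omega$ or disjoint from it. A \emph{length profile} is a sequence $L=(L_j)_{j\ge0}$ such that
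\[
20\le L_0\le L_1\le\cdots,\qquad \kappa_j:=2^j/L_j\ \text{ is nondecreasing and tends to infinity}.
\]
The constant $20$ is only a convenience. Fix a profile $L$ and a constant $M\ge2$.

\begin{assumption}\label{ass}
(i) For every $j$, at most $2^jL_j$ squares of $\D_j$ are cut.
(ii) $P$ has a density that lies in $[1/M,M]$ on $\Omega$.
(iii) $\|X\|_\infty$, $|\beta|$ and $|h|$ are at most $M$, and $1/M\le\lambda_0\le M$. For each $p$, the eigenvalues of $\Var(X\mid P=p)$ are at least $1/M$.
(iv) $T$ and $C$ are independent given $(X,P)$. Also $0\le C\le1$ and $\PP(C=1\mid X,P)\ge1/M$.
(v) Whenever the segment from $p$ to $p'$ lies in $\Omega$,
\[
|h(p)-h(p')|+\sup_A|F_p(A)-F_{p'}(A)|\le M|p-p'|.
\]
\end{assumption}

Let $\Theta=\Theta(L,M)$ be the class of all such models, with $\Omega$ included among the parameters. Parts (ii)--(iv) are the usual boundedness and nondegeneracy conditions. Part (v) requires regularity only within the domain, so both the hazard and the covariate law may jump across a barrier. By (i) and (ii),
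\begin{equation}\label{eq:cutmass}
\PP(P\text{ lies in a cut square of }\D_j)\le M/\kappa_j .
\end{equation}
A boundary made of $k$ curves of total length $l$ cuts at most $9(l+k)2^j$ squares, so it is covered by a constant profile. The profile $L_j=A2^{(D-1)j}$, with $1<D<2$, corresponds to box dimension $D$.

We next recall the information bound. For $f=f(t,x,p)$, put $\|f\|^2=\E[\delta|f(Y,X,P)|^2]$ and
\[
\Sc f(O)=\delta f(Y,X,P)-\int_0^Yf(t,X,P)\,e^{X^\top\beta+h(P)}\,d\Lambda_0(t).
\]
The martingale isometry gives $\E[\Sc f\mid X,P]=0$ and $\E|\Sc f|^2=\|f\|^2$. Let $r=x-a(t)-g(p)$ be the residual of $x$ after projection, in this norm, on sums of a function of time and a function of location. The efficient information and influence function are
\[
I=\E[\delta\,rr^\top],\qquad \psi=I^{-1}\Sc r ;
\]
see \citep{sasieni,huang}. The matrix $I^{-1}$ is the classical variance bound for a statistician who knows $\Omega$. An estimator is \emph{efficient at} $\theta\in\Theta$ if
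\begin{equation}\label{eq:eff}
\sqrt n(\hat\beta_n-\beta)-n^{-1/2}\sum_{i=1}^n\psi(O_i)\longrightarrow0
\end{equation}
in $\PP_\theta$-probability. It is \emph{uniformly efficient} if the convergence is uniform over $\Theta$. It is \emph{map-free} if it depends only on the data and on $(L,M)$.

\section{Estimation via Local Scores and Energy Screening}\label{sec:estimation}

Set one observation aside and split the others into two equal halves, discarding one more if needed. In this section and in the analysis of the estimator, $n$ denotes the size of a half. The construction uses integers $\ell$, $K$ and $J_0\le J$, chosen in Section~\ref{sec:tuning}. Put $m=n4^{-J}$.

\subsection{Pilot Estimators}\label{sec:pilot}

The pilots use the first half. Let $G\in\D_\ell$ contain the location of the observation set aside. Divide $G$ into dyadic squares with area in $[1/n,4/n)$, and pair the first two subjects in each square that has at least two. Let $\tilde\beta$ maximize the partial likelihood stratified by these pairs, over the ball of radius $M$.

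For $P_i\in G$, let $v_i(t)$ be the fraction of the area of $G$ whose nearest subject, among those in $G$ with $Y\ge t$, is subject $i$. Define
\[
\tilde\Lambda(t)=\sum_{i:P_i\in G}\delta_i\one(Y_i\le t)\,v_i(Y_i)\,e^{-X_i^\top\tilde\beta}.
\]
Let $\Delta_k=((k-1)/K,k/K]$ and $w(t,x)=(x^\top,\one_{\Delta_2}(t),\dots,\one_{\Delta_K}(t))^\top$. For a subject in either half, set
\[
W_i=\delta_iw(Y_i,X_i),\qquad
V_i=e^{X_i^\top\tilde\beta}\int_{[0,Y_i]}w(t,X_i)\,d\tilde\Lambda(t),\qquad
R_i=e^{X_i^\top\tilde\beta}\tilde\Lambda(Y_i).
\]
On each square of $\D_{\lfloor J/2\rfloor}$, use the first half to compute two quantities. The first, $\hat w$, is the average of $w(Y_i,X_i)$ over uncensored subjects. The second, $\hat\omega$, is the reciprocal of the average of $R_i$, truncated above at a large constant depending on $(M,b)$. Undefined values are set to zero. Put
\[
\hat{\mathcal I}=\frac1n\sum_i\delta_i\{w(Y_i,X_i)-\hat w(P_i)\}^{\otimes2},
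\]
and let $\hat H$ consist of the first $b$ rows of its pseudo-inverse.

\subsection{Local Scores}

The scores use the second half. Call $q\in\D_J$ \emph{active} if its number of subjects satisfies $2\le n_q\le2Mm$. For active $q$, define
\begin{equation}\label{eq:U}
U_q=\frac{\hat\omega(q)}{\sqrt n\,(n_q-1)}\sum_{i\ne i':\ P_i,P_{i'}\in q}(W_iR_{i'}-V_i\delta_{i'}),
\end{equation}
and otherwise set $U_q=0$. If the pilots are exact and two subjects share a location, the summand has mean zero whatever the value of $h$. The scores of uncut squares are therefore nearly unbiased. Those of cut squares may be badly biased, and we do not know which squares are cut.

\subsection{Energy Screening}

Call the squares of $\D_{J_0}$ \emph{blocks}. For $q,q'\in\D_J$ in the same block, set $\Gamma_{qq'}=\kappa_j$, where $j$ is the level of the smallest dyadic square containing both. For each block $B$, define
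\begin{equation}\label{eq:T}
T_B=\sum_{q\ne q'\subset B}\Gamma_{qq'}U_q^\top U_{q'},\qquad
\chi_B=\chi(T_B/\Sigma^{3/4}),\qquad
\Sigma=\sum_{j=J_0}^JL_j^{-2},
\end{equation}
where $\chi(x)=\min\{1,(2-x)_+\}$. For a constant profile, $\Gamma$ is a dyadic inverse distance and $T_B$ estimates the Coulomb energy of the bias. The corrected estimator is
\begin{equation}\label{eq:est}
\check\beta=\tilde\beta+n^{-1/2}\hat H\sum_{B}\chi_B\sum_{q\subset B}U_q .
\end{equation}
Exchange the two halves and average the two results to obtain $\hat\beta$. Let $\hat V$ be the left $b\times b$ block of $\hat H$.

\subsection{Selecting the Tuning Parameters}\label{sec:tuning}

Put
\begin{equation}\label{eq:sn}
s_n=1+\sum_{0\le j\le\log_2n}L_j^{-2}.
\end{equation}
Let $J$ be the largest integer with $m\ge s_n^{1/2}$, and let $J_0=\lfloor(\log_4s_n)/10\rfloor$. We have $s_n=O(\log n)$, so eventually $J\ge(\log_2n)/3$. Under \eqref{eq:test}, monotonicity of $L$ then gives $\Sigma\ge s_n/4$ for large $n$. Hence
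\begin{equation}\label{eq:rates}
J_0\to\infty,\qquad m\to\infty,\qquad m=O(\Sigma^{1/2}),\qquad 4^{J_0}=o(\Sigma^{1/8}).
\end{equation}
Finally, $\ell$ and $K$ increase slowly with $n$, along sequences depending only on $(L,M,b)$ that are chosen in Appendix~\ref{app:upper}.

\section{Asymptotic Analysis}\label{sec:asymptotic}

We begin with two facts that hold for every profile.

\begin{theorem}[Benchmarks]\label{thm:bench}
(i) There is a uniformly efficient estimator that uses $\Omega$. (ii) There is a map-free estimator for which $\sqrt n(\hat\beta_n-\beta)$ is bounded in probability, uniformly over $\Theta$.
\end{theorem}

The map therefore never changes the optimal rate. Under \eqref{eq:test}, it does not change the limit distribution either.

\begin{theorem}[Efficiency without the map]\label{thm:upper}
If $\sum_jL_j^{-2}=\infty$, the map-free estimator of Section~\ref{sec:estimation} is uniformly efficient, and $\hat V-I^{-1}\to0$ in probability uniformly over $\Theta$. In particular, Wald intervals have asymptotically exact coverage, uniformly over $\Theta$.
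\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}. The next result limits every map-free estimator, including inefficient ones. The subscript $1$ denotes the first coordinate, and $\Phi$ is the standard normal distribution function.

\begin{theorem}[Obstruction to normality]\label{thm:lower}
For every profile and every $\bar\sigma>0$ there is $c>0$ with the following property. For all large $n$, every map-free estimator and every function $\sigma:\Theta\to(0,\bar\sigma]$,
\[
\sup_{\theta\in\Theta}\ \sup_{x\in\R}\ \Big|\PP_\theta\Big(\frac{\sqrt n(\hat\beta_{n,1}-\beta_1)}{\sigma(\theta)}\le x\Big)-\Phi(x)\Big|\ \ge\ \frac{c}{\sqrt{s_n}} .
\]
If $L_j=A2^{(D-1)j}$, with $1<D<2$ and $A$ large enough in terms of $D$, this remains true when the supremum is restricted to simply connected domains.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $s_n$ is bounded exactly when \eqref{eq:test} fails, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the following statements are equivalent:
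\begin{enumerate}
\item[(a)] $\sum_jL_j^{-2}=\infty$;
\item[(b)] some map-free estimator is uniformly efficient;
\item[(c)] for some map-free estimator, $\sqrt n(\hat\beta_{n,1}-\beta_1)$ is uniformly asymptotically normal with mean zero and bounded variance.
\end{enumerate}
For example, if $L_j=A(j+1)^\gamma$ with $0\le\gamma\le1$, the map can be dispensed with exactly when $\gamma\le1/2$.

The unfavourable domains in Theorem~\ref{thm:lower} depend on $n$. An estimator that aims at efficiency also fails on a fixed domain, and more severely.

\begin{theorem}[Failure on a fixed domain]\label{thm:fixed}
Suppose that $\sum_jL_j^{-2}<\infty$. Let $\hat\beta_n$ be map-free and efficient at every $\theta\in\Theta$ for which $\partial\Omega$ is a finite union of segments. Then there are a single model $\theta\in\Theta$ with $\beta=0$ and a sequence $n_k\to\infty$ such that
\[
\sqrt{n_k}\,\hat\beta_{n_k,1}\longrightarrow\infty\quad\text{in }\PP_\theta\text{-probability}.
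\]
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. Along this sequence, a Wald test with standard error of order $n^{-1/2}$ rejects the true hypothesis of no effect with probability tending to one.

\section{Conclusions}\label{sec:conclusion}

One series decides whether the geometry of the domain is needed for inference on hazard ratios. For fractal boundaries, the case for geometry-aware methods made in \citep{tf} holds against all map-free competitors. For boundaries of bounded length, the data can replace the map asymptotically. Even then, Theorem~\ref{thm:lower} shows that the worst-case error of the normal approximation is at least of order $(\log n)^{-1/2}$. Our estimator thus establishes what is possible in the limit, and a reliable map should still be used when one is available.

The exact threshold is proved for domains that may be disconnected. For simply connected domains we prove sufficiency of \eqref{eq:test} and impossibility for every dimension $D>1$, but we do not locate the threshold on the logarithmic scale. The exact minimax constant when the series converges also remains open.

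\appendix
\section*{Appendix}

Appendices~\ref{app:upper}--\ref{app:fixed} prove the theorems, using four lemmas collected in Appendix~\ref{app:lemmas}. The series \eqref{eq:test} enters through Lemma~\ref{lem:screen} for the upper bound and through Lemma~\ref{lem:cantor} for the lower bounds. We write $\lesssim$ for inequality up to a constant. All $O_P$ and $o_P$ statements are uniform over $\Theta$.

\section{Proof of Theorems~\ref{thm:bench} and~\ref{thm:upper}}\label{app:upper}

Define
\[
w^\circ(t,x,p)=w(t,x)-\E[w(Y,X)\mid\delta=1,P=p],\qquad \mathcal I=\E[\delta\,w^\circ w^{\circ\top}],
\]
and let $H$ consist of the first $b$ rows of $\mathcal I^{-1}$. Define $r_K=x-a_K(t)-g_K(p)$ in the same way as $r$, but with $a_K$ constant on each $\Delta_k$. Put
\[
I_K=\E[\delta\,r_Kr_K^\top],\qquad
\phi_K(t)=\E\big[r_K(t,X,P)\one(Y\ge t)e^{X^\top\beta+h(P)}\big].
\]
The partitioned inverse formula shows that $Hw^\circ=I_K^{-1}r_K$ and that the left block of $H$ is $I_K^{-1}$.

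\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Keep $\ell$ and $K$ fixed until Step 5. Condition on $G$ and suppose that it is uncut. Moving a bounded constant between $h$ and $\log\lambda_0$, we may assume that
\begin{equation}\label{eq:norm}
|G|^{-1}\int_Ge^{h}=1 .
\end{equation}
Put $\omega(p)=1/\E[e^{X^\top\beta}\Lambda_0(Y)\mid P=p]$ and $\rho=|\tilde\beta-\beta|+\|\tilde\Lambda-\Lambda_0\|_\infty$. By Lemma~\ref{lem:pilot}, it suffices to work on the event that $\sqrt n\rho$ is at most an arbitrary fixed constant. Implied constants in Steps 1--4 may depend on this constant and on $(M,b,\ell,K)$.

\medskip\noindent\emph{Step 1: moments of the local scores.}
Condition also on the first half and on the locations in the second half. The $U_q$ are then independent. Let $\nu_q$ be their means. The summands in \eqref{eq:U} are bounded, and changing one subject changes $U_q$ by $O(n^{-1/2})$. By the Efron--Stein inequality, for every $q$,
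\begin{equation}\label{eq:crude}
\E|U_q-\nu_q|^2\lesssim m/n=4^{-J},\qquad |\nu_q|^2\lesssim m^2/n=m4^{-J}.
\end{equation}

Let bars denote means given $P=p$ and the pilots, and put $\Psi=\bar W\bar R-\bar V\bar\delta$. For subjects at $p$ and $p'$, the two ordered summands in \eqref{eq:U} have total mean
\[
\Psi(p)+\Psi(p')-\{\bar W(p)-\bar W(p')\}\{\bar R(p)-\bar R(p')\}
+\{\bar V(p)-\bar V(p')\}\{\bar\delta(p)-\bar\delta(p')\}.
\]
By Assumption~\ref{ass}(v), the conditional law of $(Y,\delta,X)$ is Lipschitz in total variation on an uncut square. Hence, for active uncut $q$,
\begin{equation}\label{eq:nu}
\nu_q=n^{-1/2}\hat\omega(q)\sum_{i:P_i\in q}\{\Psi(P_i)+O(4^{-J})\}.
\end{equation}
Since $\omega\bar\delta=e^h$,
\[
\omega(p)\Psi(p)=-e^{h(p)}\,\E\Big[e^{X^\top\tilde\beta}\int_{[0,Y]}w^\circ\,d\tilde\Lambda\ \Big|\ P=p\Big].
\]
At $(\beta,\Lambda_0)$ the right side equals $-\E[\delta w^\circ\mid P=p]=0$. Because $w^\circ$ is a step function of time, its integral against $\tilde\Lambda-\Lambda_0$ over any interval is $O(\rho)$. Expanding the exponential gives
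\begin{align}
\omega(p)\Psi(p)={}&-\E[\delta w^\circ X^\top\mid P=p](\tilde\beta-\beta)\notag\\
&-\int\E\big[w^\circ(t,X,p)\one(Y\ge t)e^{X^\top\beta+h(p)}\mid P=p\big]\,d(\tilde\Lambda-\Lambda_0)(t)+O(\rho^2).\label{eq:Psi}
\end{align}
In particular $|\Psi|\lesssim n^{-1/2}$. By \eqref{eq:nu}, $|\nu_q|\lesssim4^{-J}$ for every uncut $q$.

\medskip\noindent\emph{Step 2: removal of the cut squares.}
Every ancestor of a cut square is cut. By Assumption~\ref{ass}(i), \eqref{eq:rates} and Step 1, Lemma~\ref{lem:screen} applies conditionally, with $\mathcal C$ the set of cut squares. It gives
\begin{equation}\label{eq:oracle}
\sum_B\chi_B\sum_{q\subset B}U_q=\sum_{q\text{ uncut}}U_q+o_P(1).
\end{equation}

\medskip\noindent\emph{Step 3: the drift.}
The fraction of subjects outside active uncut squares is $o_P(1)$. Indeed, cut squares are covered by \eqref{eq:cutmass}. A subject in an uncut square is alone with probability at most $(1-4^{-J}/M)^{n-1}\to0$. Its square holds more than $2Mm$ subjects with probability $O(1/m)$, by Chebyshev's inequality.

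The function $\sqrt n\Psi$ is bounded, and $\hat\omega$ is consistent in $L^2$ by Lemma~\ref{lem:pilot}. Apply the law of large numbers to the locations in \eqref{eq:nu}, with the pilots held fixed. This gives $\sum_{q\text{ uncut}}\nu_q=\sqrt n\,\E[\omega(P)\Psi(P)]+o_P(1)$. Now $H\E[\delta w^\circ X^\top]$ is the identity, so \eqref{eq:Psi} yields
\begin{equation}\label{eq:drift}
H\sum_{q\text{ uncut}}\nu_q=-\sqrt n(\tilde\beta-\beta)-I_K^{-1}\sqrt n\int\phi_K\,d(\tilde\Lambda-\Lambda_0)+o_P(1).
\end{equation}

\medskip\noindent\emph{Step 4: the noise.}
Use the Hoeffding decomposition of $U_q$, conditionally as in Step 1. Its second-order part is a sum of $O(n_q^2)$ uncorrelated terms, each of size $O(n^{-1/2}n_q^{-1})$. Over all squares, these parts have total variance $O(4^J/n)=O(1/m)\to0$.

The first-order term of subject $i$ is $n^{-1/2}$ times the centred version of
\[
\frac{\hat\omega(q)}{n_q-1}\sum_{i'\ne i}\big\{W_i\bar R(P_{i'})-V_i\bar\delta(P_{i'})+\bar W(P_{i'})R_i-\bar V(P_{i'})\delta_i\big\}.
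\]
In an uncut square, replace $P_{i'}$ by $P_i$, the pilots by $(\beta,\Lambda_0)$, and $\hat\omega$ by $\omega$. The error is $O(2^{-J}+\rho+|\hat\omega-\omega|(P_i))$. After centring, these errors are conditionally independent with mean zero, so they contribute $o_P(1)$. At the true parameters,
\[
\omega\bar R=1,\qquad \omega\bar\delta=e^h,\qquad \omega\bar W=e^h\bar W/\bar\delta,\qquad \omega\bar V=\bar W/\bar\delta .
\]
The resulting expression is therefore $\Sc w^\circ(O_i)$. Adding the $o_P(n)$ omitted subjects, whose terms are also bounded and conditionally centred, we obtain
\begin{equation}\label{eq:noise}
\sum_{q\text{ uncut}}(U_q-\nu_q)=n^{-1/2}\sum_i\Sc w^\circ(O_i)+o_P(1).
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Lemmas~\ref{lem:proj} and~\ref{lem:pilot} give $\hat H=H+o_P(1)$. Combining \eqref{eq:est} with \eqref{eq:oracle}--\eqref{eq:noise},
\[
\sqrt n(\check\beta-\beta)=n^{-1/2}\sum_iI_K^{-1}\Sc r_K(O_i)-I_K^{-1}\sqrt n\int\phi_K\,d(\tilde\Lambda-\Lambda_0)+o_P(1).
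\]
By Lemma~\ref{lem:proj}, the first term differs from $n^{-1/2}\sum_i\psi(O_i)$ by $O(K^{-1/2})$ in $L^2$. By Lemmas~\ref{lem:proj} and~\ref{lem:pilot}, the second is $K^{-1/2}O_P(1)$, where the $O_P(1)$ bound depends on $\ell$ but not on $K$. Similarly, $\hat V=I^{-1}+O(K^{-1/2})+o_P(1)$. The same expansion holds with the halves exchanged.

Given $k\ge1$, use \eqref{eq:cutmass} to choose $\ell_k$ such that $G$ is cut with probability at most $1/(2k)$. Then choose $K_k$, and finally $N_k>N_{k-1}$, so that the following holds for all sample sizes at least $N_k$ and all $\theta$. With probability at least $1-1/k$, both the remainder in \eqref{eq:eff} and $\hat V-I^{-1}$ have norm at most $1/k$. Using $(\ell_k,K_k)$ for sample sizes in $[N_k,N_{k+1})$ proves the two convergence claims.

By Lemma~\ref{lem:proj}, $\psi$ is uniformly bounded and its covariance is uniformly nondegenerate. The central limit theorem therefore holds uniformly, which gives the coverage statement.
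\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bench}]
For (i), take $m\asymp\log n$ and replace the screened sum in \eqref{eq:est} by $\sum_{q\text{ uncut}}U_q$. Step 2 is then unnecessary, and the other steps do not use \eqref{eq:test}.

For (ii), fix $\ell$ with $M/\kappa_\ell\le1/4$ and compute the paired estimator $\tilde\beta$ in every square of $\D_\ell$. Assign to each subject the estimate from its square, and take the coordinatewise median. With probability tending to one, more than half of the subjects lie in uncut squares. The estimates from these finitely many squares are all root-$n$ consistent by Lemma~\ref{lem:pilot}, and hence so is the median.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the following models here and in Appendix~\ref{app:fixed}. Let $0<\xi\le1$ and let $E$ be a union of dyadic squares. In the model $\PP_E$, the domain is $(0,1)^2\setminus\partial E$, the location is uniform, $\beta=0$, $\lambda_0=1$ and $C=1$. Moreover,
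\[
h=\one_E\log(1+\xi),\qquad
\PP_E(X=x\mid P=p)=2^{-b}\{1+\tfrac12x_1\one_E(p)\},\quad x\in\{-1,1\}^b .
\]
Parts (ii)--(v) of Assumption~\ref{ass} hold, since no segment in the domain crosses $\partial E$. The likelihood ratio is
\begin{equation}\label{eq:LR}
\frac{d\PP_E}{d\PP_\emptyset}=1+\one_E(P)\gamma,\qquad
\gamma=(1+\tfrac12X_1)(1+\xi)^\delta e^{-\xi Y}-1\in[-1,2].
\end{equation}
Under $\PP_\emptyset$, the variable $\gamma$ has mean zero and is independent of $P$.

\begin{proof}
Fix a small $\xi$ and put $z=\xi^2s_n^{-1/2}$. Apply Lemma~\ref{lem:cantor} with $Q=[0,1]^2$ and $\alpha=1/20$. Let $J$ be the first level at which the area $\epsilon=\epsilon_J$ is at most $z/\sqrt n$, and put $E=E_J$. Then $\epsilon>z/(2\sqrt n)$. At most $4\cdot2^j+9\alpha2^jL_j\le2^jL_j$ squares of $\D_j$ are cut, so every realization of $\PP_E$ belongs to $\Theta$. Implied constants below do not depend on $\xi$, and $n$ is large.

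For $j<J$ we have $z/\sqrt n<\epsilon_j\le2^{-j}L_j$. Hence the terms $L_j^{-2}$ with $\log_2n<j\le J$ sum to $O(1/(nz^2))=o(1)$. The quantity $\varsigma$ of Lemma~\ref{lem:cantor} thus satisfies $\varsigma\lesssim s_n$.

\medskip\noindent\emph{Step 1: the random barrier is hard to see.}
Let $\mathbb Q$ be the mixture of $\PP_E^n$ over $E$, and let $\bar\PP$ have density $1+\epsilon\gamma$ with respect to $\PP_\emptyset$. Put $\tau=\E_\emptyset[\gamma^2/(1+\epsilon\gamma)]\le8$. Write $1+\one_E\gamma=(1+\epsilon\gamma)+(\one_E-\epsilon)\gamma$. For an independent copy $E'$ of $E$, this gives
\[
\int\Big(\frac{d\mathbb Q}{d\bar\PP^n}\Big)^2d\bar\PP^n
=\E\big\{1+\tau(|E\cap E'|-\epsilon^2)\big\}^n
\le e^{-y}\,\E\exp\big(y|E\cap E'|/\epsilon^2\big),
\]
where $y=n\epsilon^2\tau\le8z^2$. We have $\varsigma y\lesssim\xi^4$, so for small $\xi$ Lemma~\ref{lem:cantor} bounds the right side by $\exp(8\varsigma y^2)$. By the Cauchy--Schwarz inequality,
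\begin{equation}\label{eq:tv1}
\|\mathbb Q-\bar\PP^n\|_{TV}\lesssim s_n^{1/2}z^2=\xi^2z .
\end{equation}

\medskip\noindent\emph{Step 2: on average it imitates a covariate effect.}
Let $\PP_*$ be the model on the whole open square with uniform locations, $\lambda_0=1$, $C=1$ and
\[
h\equiv\epsilon\xi,\qquad \beta=(\epsilon\xi/2,0,\dots,0)^\top,\qquad \PP_*(X=x\mid P)=2^{-b}(1+\epsilon x_1/2).
\]
It belongs to $\Theta$. With $\zeta=\epsilon\xi(1+X_1/2)$,
\begin{align*}
\frac{d\PP_*}{d\PP_\emptyset}
&=(1+\epsilon X_1/2)\exp\{\delta\zeta-Y(e^\zeta-1)\}\\
&=1+\epsilon\{X_1/2+\xi(1+X_1/2)(\delta-Y)\}+O(\epsilon^2)
=1+\epsilon\gamma+O(\epsilon\xi^2+\epsilon^2).
\end{align*}
Tensorizing the chi-square divergence gives
\begin{equation}\label{eq:tv2}
\|\PP_*^n-\bar\PP^n\|_{TV}\lesssim\sqrt n(\epsilon\xi^2+\epsilon^2)\lesssim\xi^2z .
\end{equation}

\medskip\noindent\emph{Step 3: comparison.}
Let $\Delta$ be the double supremum in the theorem. Under $\PP_*$, the number $u=\sqrt n\beta_1$ lies in $[\xi z/4,\xi^3]$. Every component of $\mathbb Q$ has $\beta=0$. Therefore
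\[
\mathbb Q(\hat\beta_{n,1}>0)\le\tfrac12+\Delta,\qquad
\PP_*^n(\hat\beta_{n,1}>0)\ge\Phi(u/\bar\sigma)-\Delta .
\]
If $\xi^3\le\bar\sigma$, then $\Phi(u/\bar\sigma)\ge1/2+u/(3\bar\sigma)$. By \eqref{eq:tv1} and \eqref{eq:tv2},
\[
2\Delta\ge\frac{\xi z}{12\bar\sigma}-O(\xi^2z).
\]
For a sufficiently small fixed $\xi$, this is at least a positive multiple of $s_n^{-1/2}$.

\medskip\noindent\emph{Step 4: simply connected domains.}
Let $L_j=A2^{(D-1)j}$. Steps 1--3 apply with any fixed $\alpha\in[1/A,1/20]$. We modify each $\PP_E$ on a set of negligible area.

For each square retained at a level $l\le J$ in Lemma~\ref{lem:cantor}, take the ring of level-$J$ squares that lie inside it and touch its boundary. Let $\mathcal G$ be the collection of all squares in these rings. It includes the squares of $E$. It is connected under edge adjacency, because each ring shares a corner square with the ring of its parent.

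Join the centres of the squares of $\mathcal G$ along a spanning tree. Attach a tail that runs from the centre of the square at the origin down to height $2\eta$, and then horizontally to abscissa $3/4$. Thicken this tree by $\eta$ in the supremum norm, and add the squares of $E$, each shrunk by a margin $4\eta$. For small $\eta$, the result is a simple polygon.

Remove the boundary of this polygon from $(0,1)^2$, except for an opening at the end of the tail. Also remove a slit joining the lower side of the tail to the bottom edge. The removed set is a tree attached to the outer boundary at one point, so the remaining domain is simply connected.

Inside the polygon, use the values that $(h,F_p)$ take on $E$. Outside it, use their values off $E$. Interpolate linearly along the last stretch of the tail, of length $1/2$. Since $2(\log2+1/4)<2$, Assumption~\ref{ass}(v) holds. For $\eta$ small enough, the law of one observation changes by at most $n^{-2}$ in total variation, which does not affect Step 3.

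It remains to check Assumption~\ref{ass}(i). For $j\le J$, the members of $\mathcal G$ lie in at most
\[
\sum_{l\le j}4\cdot2^{j-l}\cdot\alpha2^lL_l\le c_D\,\alpha2^jL_j
\]
squares of $\D_j$. Apart from the tail, each member of $\mathcal G$ contains a bounded number of boundary segments, so for $j>J$ it accounts for $O(2^{j-J})$ cut squares. The tail, the slit and the outer boundary cut $O(2^j)$ squares. The total is $O(c_D\alpha+1/A)\,2^jL_j$. This is at most $2^jL_j$ when $\alpha$ is small and $A$ is large.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{proof}
Use the models $\PP_E$ with $\xi=1$. In these models $X$ is independent of $(Y,\delta)$ given $P$, so $r=x-\E[X\mid P=p]$. The matrix $I$ is diagonal, with $\frac34(1-e^{-1})\le I_{11}\le1$. The first coordinate of the efficient influence function is
\[
\psi_E=I_{11}^{-1}\{X_1-\tfrac12\one_E(P)\}\{\delta-e^{h(P)}Y\},
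\]
which is bounded by an absolute constant. At hazard $2$ we have $\E(\delta-Y)=(1-e^{-2})/2$. Hence, if $E'$ is disjoint from $E$,
\begin{equation}\label{eq:bias}
\E_{E\cup E'}\,\psi_E=|E'|\,I_{11}^{-1}(1-e^{-2})/4\ge|E'|/5 .
\end{equation}

We construct sets $E^1,E^2,\dots$ inductively, and write $\bar E^k$ for the union of the first $k$. Start with $\bar E^0=\emptyset$, $j_0=0$ and $n_0=1$. At stage $k$, put $\alpha_k=2^{-k}/20$. Since the series converges, we can choose $j_k\ge j_{k-1}+2$ with
\[
\alpha_k2^{j_k}L_{j_k}\ge1,\qquad 32k^2\alpha_k^{-2}\sum_{j>j_k}L_j^{-2}\le1 .
\]
The squares $Q_k=[2^{-j_k},2^{1-j_k}]\times[0,2^{-j_k}]$ are disjoint. For each large $n$, Lemma~\ref{lem:cantor} with $(Q_k,\alpha_k)$ provides a random set $E'\subset Q_k$ of area $\epsilon\in(k/(2\sqrt n),k/\sqrt n]$.

All models obtained by taking such a set in finitely or infinitely many of the $Q_k$ belong to $\Theta$. Indeed, for $j<j_k$, every square of $\D_j$ that meets $Q_k$ touches the bottom edge and is already cut. So at most $4\cdot2^j+9\cdot2^jL_j\sum_k\alpha_k\le2^jL_j$ squares are cut. The $Q_k$ accumulate only at the origin, so the domain has full area.

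Let $\mathbb Q_n$ be the mixture of $\PP_{\bar E^{k-1}\cup E'}^n$ over $E'$, and let $E''$ be an independent copy of $E'$. By \eqref{eq:LR}, the likelihood ratio of $\mathbb Q_n$ to $\PP^n_{\bar E^{k-1}}$ has second moment at most
\[
\E(1+4|E'\cap E''|)^n\le\E\exp\big(4k^2|E'\cap E''|/\epsilon^2\big)\le\exp(8k^2/|Q_k|).
\]
This bound does not depend on $n$. The estimator is efficient at $\PP_{\bar E^{k-1}}$. By the Cauchy--Schwarz inequality, it follows that
\[
\sqrt n\,\hat\beta_{n,1}-n^{-1/2}\sum_i\psi_{\bar E^{k-1}}(O_i)\longrightarrow0
\]
also in $\mathbb Q_n$-probability. Under every component of $\mathbb Q_n$, the normalized sum has bounded variance and, by \eqref{eq:bias}, mean at least $k/10$. Chebyshev's inequality gives $\mathbb Q_n(\sqrt n\hat\beta_{n,1}\le k/20)\le c/k^2$ for large $n$, with $c$ absolute.

Choose such an $n=n_k>n_{k-1}$ with $k/\sqrt{n_k}\le2^{-k}/n_{k-1}$. Then choose a realization $E^k$ of $E'$ for which the same probability bound holds. This completes stage $k$.

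Let $\theta$ be the model associated with $\bigcup_kE^k$. The total variation distance between $\PP_\theta^{n_k}$ and $\PP_{\bar E^k}^{n_k}$ is at most $n_k\sum_{l>k}|E^l|\le2^{-k}$. Hence
\[
\PP_\theta(\sqrt{n_k}\,\hat\beta_{n_k,1}\le k/20)\le c/k^2+2^{-k}\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Lemmas}\label{app:lemmas}

\begin{lemma}[Energy screening]\label{lem:screen}
Let $\mathcal C\subset\D_J$, and suppose that for each $j\le J$ its members lie in at most $2^jL_j$ squares of $\D_j$. Let $(U_q)_{q\in\D_J}$ be independent random vectors with means $\nu_q$. Suppose that, for a fixed $A$,
\[
\E|U_q-\nu_q|^2\le A4^{-J}\ \ (q\in\D_J),\qquad
|\nu_q|\le A4^{-J}\ \ (q\notin\mathcal C),\qquad
|\nu_q|^2\le A\Sigma^{1/2}4^{-J}\ \ (q\in\mathcal C).
\]
Define $\chi_B$ by \eqref{eq:T}. If $J_0\to\infty$ and $4^{J_0}=o(\Sigma^{1/8})$, then
\[
\sum_B\chi_B\sum_{q\subset B}U_q-\sum_{q\notin\mathcal C}U_q\longrightarrow0
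\]
in probability, uniformly over $\mathcal C$ and over the laws of the $U_q$.
\end{lemma}

\begin{proof}
For an array $x=(x_q)$ and a dyadic square $Q$, write $x(Q)=\sum_{q\subset Q}x_q$. Fix a block $B$. Let $d_{J_0}=\kappa_{J_0}$ and $d_j=\kappa_j-\kappa_{j-1}\ge0$ for $j>J_0$. Define the energy
\[
\mathcal E_B(x)=\sum_{q,q'\subset B}\Gamma_{qq'}x_q^\top x_{q'}
=\sum_{j=J_0}^Jd_j\sum_{Q\in\D_j,\,Q\subset B}|x(Q)|^2 .
\]
This identity shows that $\Gamma$ is positive semidefinite. Its diagonal entries equal $\kappa_J$. For given $q$, at most $4^{J-j}$ squares $q'$ have their smallest common ancestor with $q$ at level $j$. Bounding the operator norm by the row sums, we get
\begin{equation}\label{eq:norms}
\|\Gamma\|_{\rm op}\le\sum_j4^{J-j}\kappa_j\le4^J,\qquad
\sum_{q,q'}\Gamma_{qq'}^2\le4^{2J}\sum_{j=J_0}^J4^{-j}\kappa_j^2=4^{2J}\Sigma .
\end{equation}

Suppose that $x$ is supported on $\mathcal C$. Apply the Cauchy--Schwarz inequality at each level, and then sum by parts, using $2^{j+1}L_{j+1}\ge2\cdot2^jL_j$. This gives the key inequality
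\begin{equation}\label{eq:capacity}
\mathcal E_B(x)\ge|x(B)|^2\sum_{j=J_0}^J\frac{d_j}{2^jL_j}
\ge\frac{|x(B)|^2}2\sum_{j=J_0}^J\frac{\kappa_j}{2^jL_j}
=\frac\Sigma2\,|x(B)|^2 .
\end{equation}

Write $\nu=\nu'+\nu''$ with $\nu'=\nu\one_{\mathcal C}$, and put $\varepsilon_q=U_q-\nu_q$. The assumptions and \eqref{eq:norms} give
\[
\mathcal E_B(\nu'')\le A^2,\qquad \kappa_J\sum_q|\nu_q|^2\le A\Sigma^{1/2}+A^2 .
\]
Let $\Gamma_0$ be $\Gamma$ with its diagonal removed. Since $0\preceq\Gamma\preceq4^J$ and $\kappa_J\le4^J$,
\[
\sum_{q\subset B}|(\Gamma_0\nu)_q|^2\le2\cdot4^J\Big\{\mathcal E_B(\nu)+\kappa_J\sum_q|\nu_q|^2\Big\}.
\]
Expand $T_B$ in $\varepsilon$. The linear part has variance at most $4A4^{-J}\sum_q|(\Gamma_0\nu)_q|^2$. The quadratic part has variance at most $2A^24^{-2J}\sum\Gamma_{qq'}^2$, by independence. Therefore
\begin{equation}\label{eq:Tmom}
\E T_B=\mathcal E_B(\nu)+O(\Sigma^{1/2}),\qquad \Var T_B\lesssim\Sigma+\mathcal E_B(\nu).
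\end{equation}

Call $B$ \emph{heavy} if $\mathcal E_B(\nu)>4\Sigma^{3/4}$. Let $\mathcal B$ be the set of blocks that contain a member of $\mathcal C$. Their total area is at most $1/\kappa_{J_0}$. By \eqref{eq:Tmom} and Chebyshev's inequality,
\[
\PP(\chi_B\ne0)\lesssim\Sigma^{-1/2}\ \text{ if $B$ is heavy},\qquad
\PP(\chi_B\ne1)\lesssim\Sigma^{-1/2}\ \text{ if }B\notin\mathcal B .
\]
If $B$ is not heavy, the Lipschitz property of $\chi$ gives $\Var\chi_B\le\Sigma^{-3/2}\Var T_B\lesssim\Sigma^{-1/2}$. Thus $\Var\chi_B\lesssim\Sigma^{-1/2}$ for every block. If $B$ is not heavy, we also have $\mathcal E_B(\nu')\le2\mathcal E_B(\nu)+2\mathcal E_B(\nu'')\lesssim\Sigma^{3/4}$. Then \eqref{eq:capacity} gives $|\nu'(B)|\lesssim\Sigma^{-1/8}$.

Outside an event of probability $O(4^{J_0}\Sigma^{-1/2})$, all heavy blocks have weight zero and all blocks outside $\mathcal B$ have weight one. The difference in the lemma then equals
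\[
\sum_{B\in\mathcal B}\chi_B\nu'(B)
+\sum_{B\in\mathcal B}(\chi_B-1)\nu''(B)
+\sum_{B\in\mathcal B}(\chi_B-\E\chi_B)\varepsilon(B)
+\sum_{B\in\mathcal B}(\E\chi_B-1)\varepsilon(B)
+\sum_{q\in\mathcal C}\varepsilon_q .
\]
The first term is $O(4^{J_0}\Sigma^{-1/8})$, and the second has norm at most $A/\kappa_{J_0}$. The third, which is the selection effect, has expected norm $O(4^{J_0}\Sigma^{-1/4})$ by the Cauchy--Schwarz inequality. The last two have mean zero and second moment at most $A/\kappa_{J_0}$. All five bounds tend to zero.
\end{proof}

\begin{lemma}[A random barrier]\label{lem:cantor}
Let $Q\in\D_i$ and $\alpha>0$ satisfy $\alpha2^iL_i\ge1$. There are random sets $Q=E_i\supset E_{i+1}\supset\cdots$, where $E_j$ is a union of at most $\alpha2^jL_j$ retained squares of $\D_j$, with the following properties.
\begin{enumerate}
\item[(a)] The areas $\epsilon_j=|E_j|$ are nonrandom, tend to zero, and satisfy $\epsilon_{j+1}/\epsilon_j\in\{1/2,1\}$.
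\item[(b)] For all $j,J\ge i$, the set $\partial E_J$ meets at most $9\alpha2^jL_j$ squares of $\D_j$.
\item[(c)] Put $\varsigma=\alpha^{-2}\sum_{i<j\le J}L_j^{-2}$, and let $E_J'$ be an independent copy of $E_J$. If $y\ge0$ and $8\varsigma y\le1$, then
\[
\E\exp\big(y|E_J\cap E_J'|/\epsilon_J^2\big)\le\exp\{(y+8\varsigma y^2)/|Q|\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_j$ be the largest power of two not exceeding $\min(4^{j-i},\alpha2^jL_j)$. Successive values of this minimum have ratios in $[2,4]$. Hence $m_i=1$ and $m_{j+1}/m_j\in\{2,4\}$. When the ratio is $4$, retain all children of each retained square. When it is $2$, retain two of the four children, uniformly and independently across squares. Part (a) follows from $\epsilon_j=m_j4^{-j}\le\alpha/\kappa_j$.

For $j\le J$, the set $E_J$ meets at most $9m_j$ squares of $\D_j$. For $j>J$, the boundary of a level-$J$ square meets at most $8\cdot2^{j-J}$ squares of $\D_j$. Since $L_J\le L_j$, this proves (b).

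For (c), let $Z_j$ count the level-$j$ squares retained in both copies. Put $\mu_j=m_j^24^{i-j}$ and $S_j=Z_j/\mu_j$. Then $S_i=1$ and $S_J=|Q|\,|E_J\cap E_J'|/\epsilon_J^2$. At a step with ratio $4$, we have $S_{j+1}=S_j$. At a step with ratio $2$, we have $\mu_{j+1}=\mu_j$, and each common square has a number of common children that lies in $[0,2]$ and has mean one. Hoeffding's lemma gives
\[
\E[e^{tS_{j+1}}\mid S_i,\dots,S_j]\le\exp\Big\{\Big(t+\frac{t^2}{2\mu_j}\Big)S_j\Big\}.
\]
At such a step $m_{j+1}<4^{j+1-i}$. The minimum defining $m_{j+1}$ is therefore $\alpha2^{j+1}L_{j+1}$, and $m_{j+1}>\alpha2^jL_{j+1}$. Thus $\mu_j>\alpha^2L_{j+1}^2/(4|Q|)$, and the sum of $1/\mu_j$ over these steps is at most $4|Q|\varsigma$.

Start from $t=y/|Q|$ at level $J$ and iterate the conditional bound backwards. As long as the coefficient stays below $2t$, its total increase is at most $\frac12(2t)^2\cdot4|Q|\varsigma=8\varsigma yt\le t$. By induction it does stay below $2t$. At level $i$ it is at most $t+8\varsigma yt$, which proves (c).
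\end{proof}

\begin{lemma}[Projections]\label{lem:proj}
The functions $r$ and $r_K$ are bounded, the eigenvalues of $I$ and $I_K$ are bounded away from zero and infinity, and
\[
\|r_K-r\|+\|\phi_K\|_{L^2[0,1]}\lesssim K^{-1/2}.
\]
The constants depend only on $(M,b)$. For fixed $K$, the eigenvalues of $\mathcal I$ are also bounded away from zero, uniformly over $\Theta$.
\end{lemma}

\begin{proof}
On $\{\delta=1\}$, the triple $(Y,X,P)$ has density $\PP(Y\ge t\mid x,p)\lambda(t\mid x,p)$ with respect to the product of Lebesgue measure on $[0,1]$ and the law of $(X,P)$. This density is bounded above and below. Hence, for $u\in\R^b$ and scalar functions $a,g$ with $\int_0^1a=0$,
\begin{equation}\label{eq:coercive}
\|u^\top x+a(t)+g(p)\|^2\gtrsim\int_0^1a^2+\E\{u^\top X+g(P)\}^2\gtrsim\int_0^1a^2+|u|^2 .
\end{equation}
This gives the existence of the projections and the lower bounds on the eigenvalues. The upper bounds follow from the boundedness of $X$.

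Work with one coordinate at a time, and normalize $a_K$ and $a$ to have integral zero. By \eqref{eq:coercive}, $\int a_K^2\lesssim1$. The normal equation $g_K(p)=\E[X-a_K(Y)\mid\delta=1,P=p]$ then shows that $g_K$ is bounded. Put
\[
s(t)=\E[\one(Y\ge t)e^{X^\top\beta+h(P)}],\qquad
f(t)=\E[\{X-g_K(P)\}\one(Y\ge t)e^{X^\top\beta+h(P)}]/s(t).
\]
The function $s$ is monotone and bounded below, so $f$ has uniformly bounded supremum and total variation. The other normal equation says that $a_K$ is a weighted average of $f$ on each $\Delta_k$. Thus $a_K$ is bounded, and $\phi_K=s(f-a_K)$ satisfies $\int\phi_K^2\lesssim1/K$. The same normal equations, without the bins, show that $r$ is bounded.

Finally, $r$ is orthogonal to $r_K-r$, and $r_K$ is orthogonal to functions of $p$. By \eqref{eq:coercive},
\[
\|r_K-r\|^2=\int\phi_K\,(a-a_K)\,d\Lambda_0\lesssim K^{-1/2}\|r_K-r\| .\qedhere
\]
\end{proof}

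\begin{lemma}[Pilots]\label{lem:pilot}
Fix $\ell$, let $G\in\D_\ell$ be contained in $\Omega$, and adopt the normalization \eqref{eq:norm}. Then
\[
|\tilde\beta-\beta|+\|\tilde\Lambda-\Lambda_0\|_\infty=O_P(n^{-1/2}),\qquad
\int\phi\,d(\tilde\Lambda-\Lambda_0)=\|\phi\|_{L^2[0,1]}\,O_P(n^{-1/2}),
\]
where the last $O_P$ bound is the same for all nonrandom bounded $\phi$. If $K$ is fixed and $1\le m=O(\log n)$, then $\hat{\mathcal I}-\mathcal I=o_P(1)$, and $\hat\omega-\omega=o_P(1)$ in $L^2$ of the law of $P$.
\end{lemma}

\begin{proof}
\emph{The coefficient.} Each small square of $G$ contains at least two subjects with probability bounded below. Moving one subject changes the number of pairs by at most one. Hence there are at least $cn$ pairs with probability tending to one.

Given the locations, the pair scores at $\beta$ are independent and bounded. The score of the pair $(i,i')$ has compensator
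\[
(X_i-X_{i'})\,\frac{e^{X_i^\top\beta}e^{X_{i'}^\top\beta}}{e^{X_i^\top\beta}+e^{X_{i'}^\top\beta}}\,
\{e^{h(P_i)}-e^{h(P_{i'})}\}\,\Lambda_0(Y_i\wedge Y_{i'})=O(n^{-1/2}).
\]
The total score is therefore $O_P(\sqrt n)$. Throughout the ball of radius $M$, the negative Hessian dominates a constant times $\sum(X_i-X_{i'})^{\otimes2}$, where the sum is over pairs whose earlier time is an event. Given covariates and locations, a pair has this property with probability bounded below. By Assumption~\ref{ass}(iii) and the law of large numbers, the smallest eigenvalue of the sum is at least $c'n$ with probability tending to one. Strong concavity gives $\tilde\beta-\beta=O_P(n^{-1/2})$.

\emph{The baseline.} For $p\in G$, let $d(p)$ be the distance to the nearest subject in $G$ with $Y=1$, and put $d(p)=2$ if there is none. For $x<2$ we have $\PP(d(p)>x)\le(1-cx^2)^n$, so $\E d(p)^2\lesssim1/n$. Two points with the same nearest subject at risk are within $2\max\{d(p),d(p')\}$ of each other. Together with \eqref{eq:norm} and Assumption~\ref{ass}(v), this gives, for all $t\le1$,
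\[
\sum_iv_i(t)^2\lesssim\int_Gd(p)^2\,dp,\qquad
\Big|\sum_iv_i(t)e^{h(P_i)}-1\Big|\lesssim\int_Gd(p)\,dp .
\]
Define $\Lambda^*$ as $\tilde\Lambda$, with $\beta$ in place of $\tilde\beta$. The weights $v_i$ are predictable, so $\Lambda^*$ has compensator $\int\sum_iv_ie^{h(P_i)}\,d\Lambda_0$. The predictable variation of its martingale part has density $\lesssim\sum_iv_i^2$. The martingale isometry and Doob's inequality yield
\[
\E\Big(\int\phi\,d(\Lambda^*-\Lambda_0)\Big)^2\lesssim\|\phi\|_{L^2}^2/n,\qquad
\E\|\Lambda^*-\Lambda_0\|_\infty^2\lesssim1/n .
\]
These bounds transfer to $\tilde\Lambda$ in probability, because $|d\tilde\Lambda-d\Lambda^*|\lesssim|\tilde\beta-\beta|\,d\Lambda^*$ and $\E\int|\phi|\,d\Lambda^*\lesssim\|\phi\|_{L^2}$.

\emph{The histograms.} Replacing the pilots by $(\beta,\Lambda_0)$ changes the $R_i$ by $O_P(n^{-1/2})$, uniformly in $i$. Each uncut square of $\D_{\lfloor J/2\rfloor}$ in $\Omega$ has expected numbers of subjects and of events at least $c\sqrt n$. Bernstein's inequality, a union bound and Assumption~\ref{ass}(v) show that $\hat w$ and $\hat\omega$ are uniformly consistent on these squares. Here we use that $\omega$ is bounded above and below in terms of $(M,b)$. The cut squares have vanishing probability by \eqref{eq:cutmass}, and $\hat w$ and $\hat\omega$ are bounded. The last two claims follow, using the law of large numbers for $\hat{\mathcal I}$.
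\end{proof}

\end{document}
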